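# Suboptimal nonlinear moving horizon estimation: near-observer gains with a provable benefit from optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study suboptimal moving horizon estimation (MHE) for Lipschitz continuous, exponentially detectable systems. We assume an auxiliary observer that is robustly exponentially stable with a decay rate $\rho$ slower than the detectability rate. We change only the way in which the estimate is formed from the results of the solver, and we prove two bounds that hold simultaneously. First, for every horizon, cost function, and number of iterations, the error decays at rate $\rho$, with gains at most $1+\varepsilon$ times those of the observer. Second, the error is at most $K$ times a sum of solver errors and disturbances that is discounted at a faster rate. If the observer's bound is uniform in the initial time, as for time-invariant state observers, then $K=O(\varepsilon^{-\vartheta})$ with an explicit $\vartheta$. Scalar linear examples show that no estimator can improve this exponent in general. For other observers, our $K$ is larger by a factor $\varepsilon^{-1/2}$. With a discounted cost, a horizon of order $\log(1/\varepsilon)$, and solutions within a constant factor of optimality, any prescribed rate slower than the detectability rate is attained.

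## I. Introduction

Moving horizon estimation reconstructs the state of a system by fitting a model trajectory to recent data. For detectable nonlinear systems, it is robustly stable if the horizon is long enough and each fitting problem is solved globally [3], [4]. In real time, the solver has to be stopped early, and the quality of its result is unknown. An auxiliary observer can secure stability in this situation. Ideally, adding a solver to the observer should cost almost nothing when the solver fails, and should provably help when it succeeds.

*Related work:* Schiller and Müller [1] proved robust stability for any horizon $N$ and any number of iterations. They restart an observer of rate $\rho$ at the estimate from $T$ steps earlier and use it to build a candidate solution. Their main theorem requires $T>\ln C_1/\ln(1/\rho)$ and yields the rate $C_1^{1/T}\rho>\rho$. The constant $C_1$ and the disturbance gains grow exponentially in $N$, except for additive disturbances with a discounted cost. The rate $\rho$ is recovered if the observer is never restarted [1, Rem. 6].

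Schiller, Wu, and Müller [2] optimize over trajectories of an observer with a known Lyapunov function. Their bounds approach those of the observer as the horizon tends to infinity, which they identify as the limit when zero iterations are allowed. Neither paper shows that a successful solver improves on the observer's guarantee. Other results on inexact MHE rely on particular algorithms or on convexity [5], [6].

Several ingredients used below have precedents. Liu [7] confines MHE to a region around an observer. Köhler, Müller, and Allgöwer [8] bound the estimation error by discounted residuals, assuming known disturbance bounds. Observers are combined by switching in [9], [10], and [10] also keeps a nominal observer that is never reset. Trade-offs between a safe and an untrusted algorithm, including the use of projections onto balls, are studied in online optimization [11]. Averaging over staggered restarts appears in [12], and geometrically increasing weights in [13].

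*Contribution:* We assume Lipschitz continuity, exponential detectability with rate $\eta$, and an observer with rate $\rho>\eta$, all with known constants. The optimization problem of [1] is kept. The estimate is formed from a weighted average of short observer runs started at past solver results.

- The estimate has the rate $\rho$ and at most $1+\varepsilon$ times the gains of the observer, for all $T\ge N\ge1$ and whatever the solver returns (Theorem 1(i)).
- The same estimate inherits the accuracy of the solver at faster rates, up to a factor polynomial in $1/\varepsilon$ (Theorem 1(ii)). For a discounted cost, a nearly optimal solver, and a sufficiently long horizon, this gives an a priori rate better than $\rho$ (Corollary 1).
- For observers with a uniform bound, the exponent of this polynomial is optimal in the worst case over systems. In particular, $\varepsilon=0$ is impossible in general (Theorem 2).

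The first property alone is met by discarding the solver, and the second alone by trusting it. Our contribution is to obtain both and to determine the price.

*Notation:* The Euclidean norm is $|\cdot|$. We write $\mathbb B(\xi,\delta)$ for the closed ball with center $\xi$ and radius $\delta$, and $\mathrm p_S$ for the projection onto a closed convex set $S$. Recall that $|x-\mathrm p_S(z)|\le|x-z|$ for $x\in S$. Times are nonnegative integers, and empty sums are zero.

## II. Preliminaries and setup

### A. System description

Consider
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,v_t)\tag{1}$$
with known input $u_t\in\mathbb U$ and unknown disturbances $w_t\in\mathbb W$ and $v_t\in\mathbb V$, where $0\in\mathbb W$ and $0\in\mathbb V$. A *trajectory* is a solution of (1) whose state stays in a given closed convex set $\mathbb X\subseteq\mathbb R^{n_x}$. Let $f_n=f(\cdot,\cdot,0)$ and $h_n=h(\cdot,\cdot,0)$. As in [1, Sec. VI], $f_n$ maps $\mathbb X\times\mathbb U$ into $\mathbb X$.

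**Assumption 1.** There are $F\ge1$ and $H>0$ such that, for all admissible arguments,
$$|f(x,u,w)-f(\chi,u,\omega)|\le F(|x-\chi|+|w-\omega|),$$
$$|h(x,u,v)-h(\chi,u,\nu)|\le H(|x-\chi|+|v-\nu|).$$

Detectability is understood as exponential incremental input/output-to-state stability.

**Definition 1 (e-IOSS).** System (1) is e-IOSS if there are $c_p\ge1$, $c_w,c_v,c_y>0$, and $\eta\in(0,1)$ such that any two trajectories $(x,w,v,y)$ and $(\chi,\omega,\nu,\zeta)$ with the same input satisfy, for all $t$,
$$|x_t-\chi_t|\le c_p\eta^t|x_0-\chi_0|+\sum_{\tau=1}^t\eta^\tau\big(c_w|w_{t-\tau}-\omega_{t-\tau}|+c_v|v_{t-\tau}-\nu_{t-\tau}|+c_y|y_{t-\tau}-\zeta_{t-\tau}|\big).\tag{2}$$

The system is time-invariant, and finite trajectories can be continued nominally. Hence (2) applies on every time window.

**Definition 2 (RGES).** An estimator with initial guess $\hat x_0\in\mathbb X$ is robustly globally exponentially stable with rate $\mu\in(0,1)$ and gains $C_1,C_2,C_3$ if, for all trajectories, all $\hat x_0$, and all $t$,
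$$|x_t-\hat x_t|\le C_1\mu^t|x_0-\hat x_0|+\sum_{\tau=1}^t\mu^\tau\big(C_2|w_{t-\tau}|+C_3|v_{t-\tau}|\big).$$

### B. Suboptimal moving horizon estimator

Fix $N\ge1$ and let $\mathcal N=\min\{t,N\}$. At time $t$, the MHE problem is to minimize a cost $J_t$ over the trajectories $(\chi,\omega,\nu,\zeta)$ on the window $[t-\mathcal N,t]$ that are driven by the known input. The cost depends on the measurements and on a prior $\bar x_{t-\mathcal N}\in\mathbb X$. It may be, for example, a least squares cost or the time-discounted cost
$$J_t=c_p\eta^{\mathcal N}|\chi_{t-\mathcal N}-\bar x_{t-\mathcal N}|+\sum_{\tau=1}^{\mathcal N}\eta^\tau\big(c_w|\omega_{t-\tau}|+c_v|\nu_{t-\tau}|+c_y|y_{t-\tau}-\zeta_{t-\tau}|\big).\tag{3}$$

Following [1], the solver may return any feasible trajectory that costs no more than a candidate, such as the nominal trajectory starting at the prior. We denote the terminal state of the returned trajectory by $s_t\in\mathbb X$ and set $s_0=\hat x_0$.

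In [1], the estimate is $\hat x_t=s_t$. We will define $\hat x_t$ differently. The accuracy of the solver is measured by
$$G_t^\mu:=\sum_{\tau=0}^t\mu^\tau|x_{t-\tau}-s_{t-\tau}|+\sum_{\tau=1}^t\mu^\tau\big(|w_{t-\tau}|+|v_{t-\tau}|\big).\tag{4}$$

### C. Auxiliary nonlinear observer

**Assumption 2.** There are maps $\Psi_t$, with $\Psi_0$ the identity, such that $z_t=\Psi_t(z_0,u_0,\dots,u_{t-1},y_0,\dots,y_{t-1})\in\mathbb R^{n_x}$ is RGES with rate $\rho\in(\eta,1)$ and gains $C_p\ge1$, $C_w,C_v>0$.

The case $\rho=\eta$, which [1] admits, is covered by increasing $\rho$ by an arbitrarily small amount. From now on, $z_t$ denotes the observer that starts at $\hat x_0$ and is never restarted. Thus
$$|x_t-z_t|\le B_t:=C_p\rho^t|x_0-\hat x_0|+\sum_{\tau=1}^t\rho^\tau\big(C_w|w_{t-\tau}|+C_v|v_{t-\tau}|\big).\tag{5}$$

**Definition 3.** The observer is *uniform* if, along all trajectories and for all $0\le k\le t$,
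$$|x_t-z_t|\le C_p\rho^k|x_{t-k}-z_{t-k}|+\sum_{\tau=1}^k\rho^\tau\big(C_w|w_{t-\tau}|+C_v|v_{t-\tau}|\big).\tag{6}$$

Every time-invariant recursion $z^+=g(z,u,y)$ that is RGES from all points of its state space is uniform.

The prior is generated as in [1]. Fix $T\ge N$ and let $\mathcal T=\min\{t,T\}$. A copy of the observer is started at $\hat x_{t-\mathcal T}$ and run up to time $t-\mathcal N$, and the result is projected onto $\mathbb X$. For $T=N$, this gives $\bar x_{t-\mathcal N}=\hat x_{t-\mathcal N}$.

## III. State estimate: averaged observer trajectories

Choose $\lambda\in[\eta,\rho)$ and an integer $M\ge1$ with $c_p\eta^M\le\lambda^M$. Such an $M$ exists whenever $\lambda>\eta$. Define
$$D_t^\mu:=c_p\mu^t|x_0-\hat x_0|+\sum_{\tau=1}^t\mu^\tau\big(c_w|w_{t-\tau}|+c_v|v_{t-\tau}|\big),\qquad D_t:=D_t^\lambda,$$
and
$$q:=\frac\lambda\rho,\qquad\gamma:=\max\Big\{\frac{c_p}{C_p},\frac{c_w}{C_w},\frac{c_v}{C_v}\Big\},\qquad a:=\max\{1,\;C_p\gamma q\}.\tag{7}$$
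Then $D_t\le\gamma B_t$.

Fix a tolerance $\varepsilon\in(0,1]$. If $a>1$, let
$$r:=\frac{a-q}{a-1}>1,\qquad m:=\Big\lceil\frac{\ln(4/\varepsilon)}{\ln r}\Big\rceil,\qquad\pi_k:=\frac{(r-1)r^{k-1}}{r^m-1},\qquad\vartheta(\mu):=\frac{\ln(\rho/\mu)}{\ln r}.\tag{8}$$
If $a=1$, let $m:=1$, $\pi_1:=1$, and $\vartheta:=0$. In both cases $\sum_{k=1}^m\pi_k=1$. We set $n:=m+1$.

The estimator uses three computable quantities.

The first is the discounted residual of the solver results. With $c_f:=\big(1+c_yH/(1-\eta)\big)(F/\lambda)^M$ and $R_0:=0$, let
$$R_{t+1}:=\lambda\big(R_t+c_f|s_{t+1}-f_n(s_t,u_t)|+c_y|y_t-h_n(s_t,u_t)|\big).\tag{9}$$

The second is an average of observer runs. For $1\le k\le m$ with $k<t$, let $\xi_t^k$ be the result of starting the observer at $s_{t-k}$ at time $t-k$ and running it for $k$ steps. For $k\ge t$, let $\xi_t^k:=z_t$. Define
$$\xi_t:=\sum_{k=1}^m\pi_k\xi_t^k.\tag{10}$$

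The third is the radius $\delta_t:=\max\{0,U_t-L_t\}$, where
$$U_t:=C_p\sum_{k=1}^{\min\{m,t-1\}}\pi_k\rho^kR_{t-k},\qquad L_t:=\frac{(1-q)\rho^n}{1+\gamma}\max\{0,\,|z_{t-n}-s_{t-n}|-R_{t-n}\}.\tag{11}$$
For $t\le n$, we set $L_t:=0$.

**Algorithm 1.** At each time $t\ge1$:

1. Form the prior, run any number of solver iterations, and obtain $s_t$.
2. Update $z_t$ and $R_t$, and compute $\xi_t$ and $\delta_t$.
3. Project $z_t$ onto $\mathbb B(\xi_t,\delta_t/\sqrt\varepsilon)$ and call the result $x_t'$.
4. Return $\hat x_t=\mathrm p_{\mathbb X}(x_t')$.

### A. Auxiliary results

The first lemma shows that $R_t$ certifies the solver results, although $(s_t)$ need not be a trajectory. It is a variant of the residual bound in [8, Prop. 1 and Rem. 2].

**Lemma 1.** Let (1) be e-IOSS and let Assumption 1 hold. For any sequence $(s_t)$ in $\mathbb X$ with $s_0=\hat x_0$,
$$|x_t-s_t|\le D_t+R_t\le C_eG_t^\lambda,\tag{12}$$
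where $C_e:=c_p+c_w+c_v+c_f(1+F)+c_yH$.

*Proof.* Write $e_j=|x_j-s_j|$, $d_j=|s_{j+1}-f_n(s_j,u_j)|$, and $o_j=|y_j-h_n(s_j,u_j)|$.

Let $0\le k\le\min\{M,t\}$, and let $\chi$ be the nominal trajectory with $\chi_{t-k}=s_{t-k}$. Since $|\chi_{j+1}-s_{j+1}|\le F|\chi_j-s_j|+d_j$, we have
$$|\chi_j-s_j|\le\Delta:=F^M\sum_{\tau=1}^kd_{t-\tau},\qquad t-k\le j\le t.$$
Consequently, $|y_j-h_n(\chi_j,u_j)|\le o_j+H\Delta$. Applying (2) to $x$ and $\chi$ on this window gives
$$e_t\le c_p\eta^ke_{t-k}+\sum_{\tau=1}^k\eta^\tau\big(c_w|w_{t-\tau}|+c_v|v_{t-\tau}|+c_yo_{t-\tau}\big)+\Big(1+\frac{c_yH}{1-\eta}\Big)\Delta.$$
Because $\eta\le\lambda$ and $\lambda^\tau\ge\lambda^M$ for $\tau\le k$, it follows that
$$e_t\le c_p\eta^ke_{t-k}+\sum_{\tau=1}^k\lambda^\tau\big(c_w|w_{t-\tau}|+c_v|v_{t-\tau}|+c_yo_{t-\tau}+c_fd_{t-\tau}\big).$$
For $t<M$, the choice $k=t$ proves the first inequality in (12). For $t\ge M$, it follows by induction from the choice $k=M$ and $c_p\eta^M\le\lambda^M$.

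For the second inequality, insert $d_j\le e_{j+1}+F(e_j+|w_j|)$ and $o_j\le H(e_j+|v_j|)$ into $R_t=\sum_{\tau=1}^t\lambda^\tau(c_fd_{t-\tau}+c_yo_{t-\tau})$, and use $|x_0-\hat x_0|=e_0$. ∎

Restarting the observer at $s_{t-k}$ may inflate the gain on slightly older disturbances by the factor $a$. It reduces the gain on much older ones, because $q<1$. The weights $\pi_k$ make these two effects cancel almost exactly.

**Lemma 2.** Let $\varphi(j)=1$ for $j\le0$ and $\varphi(j)=aq^{j-1}$ for $j\ge1$. Define $g_\tau:=\sum_{k=1}^m\pi_k\varphi(\tau-k)$ and $\sigma:=\sqrt{1+\varepsilon}$. Then $g_\tau\le\sigma$ for all $\tau\ge1$, and $g_\tau\le q\sigma$ for $\tau>n$.

*Proof.* For $\tau\ge n$, we have $g_\tau=q^{\tau-n}g_n$. It therefore suffices to show $g_\tau\le\sigma$ for $1\le\tau\le n$.

If $a=1$, then $g_1=g_2=1$. If $a>1$, the definition of $r$ gives $r-q=a(r-1)$. Summing the geometric series yields
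$$\sum_{k<\tau}\pi_k=\frac{r^{\tau-1}-1}{r^m-1},\qquad\sum_{k<\tau}\pi_k\,aq^{\tau-k-1}=\frac{r^{\tau-1}-q^{\tau-1}}{r^m-1}.$$
Since $r^m\ge4/\varepsilon$ and $\varepsilon\le1$, we obtain
$$g_\tau=1+\frac{1-q^{\tau-1}}{r^m-1}\le1+\frac\varepsilon3\le\sigma.\qquad∎$$

The last lemma justifies Step 3 of the algorithm.

**Lemma 3.** Let $b,\delta\ge0$ and $\kappa\ge1$. If $|x-z|\le b$ and $|x-\xi|\le b+\delta$, then the projection $x'$ of $z$ onto $\mathbb B(\xi,\kappa\delta)$ satisfies
$$|x-x'|\le\sqrt{1+\kappa^{-2}}\;b.$$

*Proof.* Let $\ell=|z-\xi|$. If $\ell\le\kappa\delta$, then $x'=z$. Otherwise, put $\Delta=\ell-\kappa\delta>0$ and $\theta=\kappa\delta/\ell$, so that $x'=\theta z+(1-\theta)\xi$. Then
$$\begin{aligned}|x-x'|^2&=\theta|x-z|^2+(1-\theta)|x-\xi|^2-\theta(1-\theta)\ell^2\\&\le b^2+(1-\theta)\,\delta\,(2b+\delta-\kappa\ell)\\&\le b^2+(1-\theta)\,\delta\,(2b-\kappa\Delta),\end{aligned}$$
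where we used $\kappa\ell=\kappa^2\delta+\kappa\Delta\ge\delta+\kappa\Delta$.

If $2b\le\kappa\Delta$, the claim follows. If not, we use $(1-\theta)\delta=\Delta\delta/\ell\le\Delta/\kappa$ to bound the last term by $\kappa^{-2}\,\kappa\Delta\,(2b-\kappa\Delta)\le\kappa^{-2}b^2$. ∎

### B. Arbitrary cost function

Define the constants
$$C_o:=\max\{C_p,C_w,C_v\},\qquad C_z:=C_o+C_pC_e\Big(2+\frac{(1+\gamma)C_p}{1-q}\Big),\qquad K_0:=4^{\vartheta(\lambda)}q^{-2}C_z.$$
None of them depends on $\varepsilon$, $N$, $T$, the cost function, or the solver. We can now state the main result.

**Theorem 1.** Let (1) be e-IOSS and let Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1]$ and $T\ge N\ge1$. For any solver results $s_t\in\mathbb X$, the estimate of Algorithm 1 lies in $\mathbb X$ and has both of the following properties.

(i) It is RGES with rate $\rho$ and gains $(1+\varepsilon)C_p$, $(1+\varepsilon)C_w$, $(1+\varepsilon)C_v$. That is,
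$$|x_t-\hat x_t|\le(1+\varepsilon)B_t\quad\text{for all }t.\tag{13}$$

(ii) For every $\mu\in[\lambda,\rho)$,
$$|x_t-\hat x_t|\le K\,G_t^\mu\quad\text{for all }t.\tag{14}$$
Here $K=K_0\,\varepsilon^{-\vartheta(\mu)}$ if the observer is uniform, and $K=K_0\,\varepsilon^{-\vartheta(\mu)-1/2}$ otherwise.

*Proof.* Both bounds are clear for $t=0$, so let $t\ge1$. Since $x_t\in\mathbb X$, it suffices to bound $|x_t-x_t'|$.

We split $B_t=\sum_{\tau=1}^t\beta_\tau$ according to the age of the disturbances:
$$\beta_\tau:=\rho^\tau\big(C_w|w_{t-\tau}|+C_v|v_{t-\tau}|\big)\quad(\tau<t),\qquad\beta_t:=\rho^t\big(C_w|w_0|+C_v|v_0|+C_p|x_0-\hat x_0|\big).$$
For $k<t$, Assumption 2 and Lemma 1 give
$$|x_t-\xi_t^k|\le C_p\rho^k(D_{t-k}+R_{t-k})+\sum_{\tau=1}^k\beta_\tau.\tag{15}$$

*Part I: proof of (13).* Comparing coefficients shows that $\rho^kD_{t-k}\le\gamma\sum_{\tau=k+1}^tq^{\tau-k}\beta_\tau$ for $k<t$. Since $C_p\gamma q\le a$, inequality (15) implies
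$$|x_t-\xi_t^k|\le C_p\rho^kR_{t-k}+\sum_{\tau=1}^t\varphi(\tau-k)\beta_\tau.$$
For $k\ge t$, the same bound holds without the residual term, by (5). Averaging over $k$ and applying Lemma 2 yields
$$|x_t-\xi_t|\le U_t+\sum_{\tau=1}^tg_\tau\beta_\tau\le U_t+\sigma B_t-(1-q)\sum_{\tau=n+1}^t\beta_\tau.\tag{16}$$

For $t>n$, the last sum equals $\rho^nB_{t-n}$. By (5) and (12),
$$|z_{t-n}-s_{t-n}|\le B_{t-n}+D_{t-n}+R_{t-n}\le(1+\gamma)B_{t-n}+R_{t-n},$$
so $L_t\le(1-q)\rho^nB_{t-n}$. For $t\le n$, both the last sum and $L_t$ vanish. In either case, (16) gives
$$|x_t-\xi_t|\le\sigma B_t+\delta_t.$$
We also have $|x_t-z_t|\le\sigma B_t$. Lemma 3 with $b=\sigma B_t$ and $\kappa=\varepsilon^{-1/2}$ now yields $|x_t-x_t'|\le\sigma^2B_t$, which is (13).

*Part II: proof of (14) for a general observer.* Let $Z:=(\rho/\mu)^nG_t^\mu$. From (4) and $\lambda\le\mu$, we have $\mu^kG_{t-k}^\lambda\le G_t^\mu$. Hence, for $1\le k\le\min\{n,t\}$, Lemma 1 and the definition of $\beta_\tau$ give
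$$\rho^k(D_{t-k}+R_{t-k})\le C_eZ,\qquad\sum_{\tau=1}^k\beta_\tau\le C_oZ.\tag{17}$$
Using (15) for $k<t$ and (5) for $k\ge t$, we obtain
$$|x_t-\xi_t|\le(C_o+C_pC_e)Z,\qquad\delta_t\le U_t\le C_pC_eZ.\tag{18}$$
Since $|x_t'-\xi_t|\le\delta_t/\sqrt\varepsilon$, it follows that $|x_t-x_t'|\le C_z\varepsilon^{-1/2}Z$. Finally, the choice of $m$ implies
$$(\rho/\mu)^n\le q^{-2}(4/\varepsilon)^{\vartheta(\mu)}\le q^{-2}4^{\vartheta(\lambda)}\varepsilon^{-\vartheta(\mu)}.\tag{19}$$
This proves the claim.

*Part III: proof of (14) for a uniform observer.* By (19), it suffices to show $|x_t-x_t'|\le C_zZ$. If $\delta_t=0$, then $x_t'=\xi_t$ and (18) applies.

Now let $\delta_t>0$. The point $x_t'$ lies on the segment between $\xi_t$ and $z_t$, so by (18) we only need $|x_t-z_t|\le C_zZ$. For $t\le n$, this follows from (5) and (17). For $t>n$, the condition $\delta_t>0$ means $L_t<U_t\le C_pC_eZ$. Therefore
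$$\rho^n|z_{t-n}-s_{t-n}|\le\rho^nR_{t-n}+\frac{(1+\gamma)C_pC_e}{1-q}Z.$$
Together with (12) and (17), this gives
$$\rho^n|x_{t-n}-z_{t-n}|\le\Big(2+\frac{(1+\gamma)C_p}{1-q}\Big)C_eZ.$$
Inserting this into (6) with $k=n$, and using (17) once more, yields $|x_t-z_t|\le C_zZ$. ∎

**Remark 1.** If $a=1$ and the observer is uniform, the loss can be removed entirely. Replace Step 3 by $x_t'=\xi_t$ if $\delta_t=0$ and $x_t'=z_t$ otherwise. Lemma 2 then holds with $\sigma=1$, so Part I gives (13) with $\varepsilon=0$. Part III gives (14) with $K=K_0$.

**Remark 2.** Suppose that $f=f_n+w$ and $\mathbb W=\mathbb R^{n_x}$. Then $(s_t)$ is itself a trajectory, and (2) gives $|x_t-s_t|\le D_t+R_t$ with $c_f=c_w$ for every $\lambda\ge\eta$. Part I uses nothing else from Lemma 1. With this $c_f$, property (i) therefore holds without Assumption 1.

### C. Time-discounted cost function

Property (ii) becomes an a priori guarantee once the solver is known to be nearly optimal. The estimate of $|x_t-s_t|$ in the next proof is the standard one for discounted MHE [3].

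**Corollary 1.** Let the hypotheses of Theorem 1 hold with $T=N$ and the cost (3). Fix $A\ge1$ and $\lambda\le\mu_0<\mu<\rho$. Let $K$ be the constant in (14) for the rate $\mu_0$, and set $K'=K\mu/(\mu-\mu_0)$. Suppose that
$$N\ge\frac{\ln\big(2(1+A)c_pK'\big)}{\ln(\mu/\eta)}.\tag{20}$$
If the returned cost is at most $A$ times the infimal cost at every time, then, in addition to (13),
$$|x_t-\hat x_t|\le\Lambda D_t^\mu\quad\text{for all }t,\qquad\Lambda:=2(1+A)K'+\frac{2K}{\min\{c_w,c_v\}}.$$

*Proof.* The true trajectory is feasible at each time $j$ and has no fitting error. Let $J_j^\circ$ be its cost. By (2) and the triangle inequality, $|x_j-s_j|$ is at most the returned cost plus $J_j^\circ$. Hence $|x_j-s_j|\le(1+A)J_j^\circ$. Moreover, $J_j^\circ\le D_j^\mu$ for $j<N$, and
$$J_j^\circ\le c_p\eta^N|x_{j-N}-\hat x_{j-N}|+D_j^\mu\quad\text{for }j\ge N.$$

Assume that the claim holds at all times before $t$. Since $\mu^kD_{j-k}^\mu\le D_j^\mu$, we obtain
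$$|x_j-s_j|\le(1+A)\big(1+c_p(\eta/\mu)^N\Lambda\big)D_j^\mu\quad\text{for all }j\le t.$$
Inserting this into (14) at the rate $\mu_0$ gives
$$|x_t-\hat x_t|\le\Big((1+A)K'+\frac{K}{\min\{c_w,c_v\}}+(1+A)K'c_p(\eta/\mu)^N\Lambda\Big)D_t^\mu.$$
The first two terms in the bracket sum to $\Lambda/2$, and the third is at most $\Lambda/2$ by (20). The claim follows by induction. ∎

Since $\lambda$ may be chosen arbitrarily close to $\eta$, every rate $\mu\in(\eta,\rho)$ is attainable in this way. The horizon required by (20) grows like $\log(1/\varepsilon)$.

## IV. Lower bound: scalar linear systems

We now show that the exponent $\vartheta(\mu)$ is not an artifact of the construction. The result applies to every causal estimator, with no limit on memory or computation.

**Theorem 2.** Let $0<\lambda<\rho<1$ and $a>1$, and define $q$, $r$, and $\vartheta$ by (7) and (8). There are a scalar linear system, a uniform observer, and a solver that satisfy the hypotheses of Theorem 1 with these values of $\lambda$, $\rho$, and $a$, and for which the following holds. If any causal estimator satisfies (13) with $\varepsilon\in(0,1/2]$ and (14) with $\mu\in[\lambda,\rho)$ along all trajectories, then
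$$K\ge\frac{\mu}{2\rho}\,(2\varepsilon)^{-\vartheta(\mu)}.$$
For $\varepsilon=0$, no finite $K$ is possible.

*Proof. Part I: the example.* Let $\alpha=r\rho$, so that $\alpha>\rho$ and $\alpha-\lambda=a(\alpha-\rho)$. On $\mathbb X=\mathbb W=\mathbb V=\mathbb R$, consider
$$x^+=\alpha x+w,\qquad y=x+v,\qquad z^+=\alpha z+(\alpha-\rho)(y-z).$$
Any two trajectories satisfy
$$x^+-\chi^+=\lambda(x-\chi)+(w-\omega)+(\alpha-\lambda)\big((y-\zeta)-(v-\nu)\big).$$
Thus (2) holds with $\eta=\lambda$, $c_p=1$, $c_w=1/\lambda$, and $c_v=c_y=(\alpha-\lambda)/\lambda$, and we may take $M=1$.

The observer error obeys $x^+-z^+=\rho(x-z)+w-(\alpha-\rho)v$. The observer is therefore uniform, with $C_p=1$, $C_w=1/\rho$, and $C_v=(\alpha-\rho)/\rho$. Hence $\gamma=a/q$, and (7) returns the prescribed $a$.

The solver returns $s_t=\alpha y_{t-1}$ for $t\ge1$. For $N=1$ and any prior $\bar x$, this is the terminal state of a global minimizer of $|\chi-\bar x|+|\omega|+|\nu|+|y-\zeta|$, namely $\chi=y_{t-1}$ and $\omega=\nu=0$.

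*Part II: two indistinguishable trajectories.* Let $\hat x_0=0$. The following two trajectories both produce $y_t=\alpha^t$, so they receive the same estimates.

The first has $x_t=0$, $w_t=0$, and $v_t=\alpha^t$. For it,
$$B_t=\sum_{\tau=1}^t(\alpha-\rho)\rho^{\tau-1}\alpha^{t-\tau}=\alpha^t-\rho^t.$$
Thus (13) forces $\hat x_t\le(1+\varepsilon)(\alpha^t-\rho^t)$.

The second has $x_t=\alpha^t$ and no disturbances. Its error must therefore satisfy
$$x_t-\hat x_t\ge\rho^t-\varepsilon\alpha^t=\rho^t(1-\varepsilon r^t).\tag{21}$$
Along this trajectory, $s_t=x_t$ for $t\ge1$, so $G_t^\mu=\mu^t$. Now (14) gives
$$K\ge(\rho/\mu)^t(1-\varepsilon r^t)\quad\text{for all }t.$$
For $\varepsilon>0$, choose $t=\lfloor\ln(1/(2\varepsilon))/\ln r\rfloor$. For $\varepsilon=0$, let $t\to\infty$. ∎

## V. Discussion of theoretical properties

Table I compares the guarantees. The third and fourth columns hold for any number of iterations.

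**Table I.** Guarantees for observer-based suboptimal MHE.

| Scheme | Condition for RGES | Rate | Gains | Rate faster than $\rho$ with an accurate solver |
|---|---|---|---|---|
| [1], finite $T$ | $T$ large | slower than $\rho$ | exponential in $N$, except in one configuration | not established |
| [1], no restart | none | $\rho$ | as above | not established |
| [2] | horizon or $T$ large | slower than $\rho$ | tend to the observer's for long horizons | not established |
| Algorithm 1 | none | $\rho$ | at most $1+\varepsilon$ times the observer's | Corollary 1 |

For uniform observers, Theorems 1 and 2 determine the worst-case order of $K$ as $\varepsilon^{-\vartheta(\mu)}$. One estimator attains this order for all $\mu\in[\lambda,\rho)$ at once. Remark 1 and Theorem 2 also identify $a=1$ as the threshold for a design without any loss.

The depth $m$ has a similar interpretation. By (21), no estimator obeying (13) can halve the observer's error in the example before time $\ln(1/(2\varepsilon))/\ln r$. This equals $m$ up to an additive constant independent of $\varepsilon$.

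The choice $\hat x_t=s_t$ cannot give property (i) under the cost decrease condition alone. To see this, take $x^+=w$, $y=x+v$, the observer $z^+=0$, and the undiscounted least squares cost with unit weights. Let $x_0=\hat x_0=0$ and $v_0=1$, with all other disturbances zero. At $t=N$, the candidate costs $1$. The trajectory with $\nu_0=\omega_{N-1}=1/2$ and all other decision variables zero costs $3/4$ and ends at $s_N=1/2$. An RGES bound with rate $\mu$ for $s_t$ thus requires $C_3\ge\mu^{-N}/2$.

For a recursive observer, Steps 2–4 require $m+1=O(\log(1/\varepsilon))$ observer updates per sample and two projections. Because the projection onto $\mathbb X$ comes last, state constraints do not produce the extra error term that appears in [1, Thms. 5 and 6].

The results have three limitations. The estimate $\hat x_t$ is in general not the terminal state of the solver's trajectory. The constant $K_0$ contains $F^M$ and can be large. For observers that are not uniform, we do not know whether the additional factor $\varepsilon^{-1/2}$ is necessary.

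## VI. Case study

We evaluate the gains for the batch reactor in [1, Sec. VII], using the constants reported there; no simulation is involved. These constants are
$$\rho=\eta=0.985,\quad c_p=C_p=4.282,\quad c_w=C_w=4.347,\quad c_v=c_y=C_v=1.322.$$
As in [1], they are valid while the states and the observer remain in the set on which they were verified.

The disturbance is additive, and the derivation of (2) in [1] does not depend on its size. The argument of Remark 2 with $\lambda=\rho$ and $c_f=c_w$ therefore gives $|x_t-s_t|\le B_t+R_t$, so no averaging is needed. We project $z_t$ onto $\mathbb B(s_t,3R_t)$ and then onto $\mathbb X$. By Lemma 3,
$$|x_t-\hat x_t|\le\sqrt{10/9}\;B_t,\qquad|\hat x_t-s_t|\le3R_t.$$

The resulting gains are at most $4.52$, $4.59$, and $1.40$, at rate $0.985$ and for all $N$ and $T$. The smallest gains in [1, Table III] are $36.55$, $40.83$, and $12.42$, and they require $T\ge239$ for $N=3$. Since $\eta=\rho$ here, these constants do not certify a faster rate.

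## VII. Conclusions

For exponentially detectable Lipschitz systems, a suboptimal MHE solver can be added to an exponentially stable observer at the cost of an arbitrarily small increase in the observer's gains. The combined estimator still inherits the faster decay of an accurate solver, up to a factor polynomial in $1/\varepsilon$. For uniform observers, the exponent of this polynomial is optimal in the worst case. Open questions include the optimal exponent for general observers and the corresponding trade-off under non-exponential detectability.
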